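# Minimax Regret of Non-Compliant Bandits with a Random Fallback and No Compliance Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a non-compliant bandit, a downstream system may replace the action that the agent proposes. We ask how well an agent can do with no model of this system or of the rewards. Rewards lie in $[0,1]$, and a rejected proposal is replaced by a draw from a hidden fallback distribution that does not depend on the proposal. The agent can trigger the fallback. We assume a known width $s$, meaning that the fallback draws each action with at least $1/s$ times its compliance probability. Rewards, compliance, and the fallback are otherwise adversarial. Against $N$ policies over $n$ rounds, we obtain regret $O(\sqrt{sn\log N})$ when overwritten proposals are valued at zero, and $O((s\log N)^{1/3}n^{2/3})$ in the reward actually received. Neither bound depends on the number of actions, and both are tight in the worst case up to logarithmic factors. We then classify all classes of two or more deterministic policies, for any fixed $s\ge2$. Up to logarithms, the first regret is $\sqrt n$ if the Littlestone dimension is finite, and is linear otherwise. The second is $\sqrt n$, $n^{2/3}$, or $n$, as determined by the sequential graph dimension and the number of actions that the class uses in one context.

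**KEYWORDS:** bandits; non-compliance; minimax regret; online learnability

## 1 INTRODUCTION

A deployed bandit algorithm rarely has the last word. Its proposal passes through business rules and safety filters, which may substitute another action. Kveton et al. [16] call this a *non-compliant bandit*. For linear rewards and logistic compliance in $d$ dimensions, they prove $\tilde O(d\sqrt n)$ regret.

Their work leaves two questions open. First, is a compliance model needed? Downstream systems are hard to model, and their experiments show that an underspecified model can lead to linear regret. Second, can the agent optimize the reward that it actually receives? Their regret assigns no value to an overwritten proposal, although the replacement earns a reward too. We call their notion the *weighted regret*, and the one that counts replacements the *realized regret*.

Earlier work does not answer these questions for large action sets. Other studies of non-compliance consider small action sets [7, 8, 13, 22]. One can treat the pipeline as a black box and run `Exp4` [2], which has regret $O(\sqrt{Kn\log N})$ with $K$ actions and $N$ policies. Under ordinary bandit feedback, the factor $\sqrt K$ is necessary [5], even when only one action per round is rewarded [9]. Smoothed regret [15] avoids $K$, but needs a known reference distribution over actions. Gabbianelli et al. [10] allow an unknown behavior policy, but it is fixed and is estimated from action counts. In learning with multiple correct answers [12, 20], the learner is shown a valid answer. That answer is chosen adversarially and may be uninformative [20].

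Our starting point is a detail of the experiments in [16], where a rejected proposal is replaced by a *random compliant action*. Such a replacement shows the agent an action that it might never have found by trial and error. The difficulty is that the probability of this action is hidden and may change in every round. It can be neither estimated nor used as an importance weight.

We determine what this feedback is worth. In the following summary, rewards lie in $[0,1]$ and the agent can trigger the fallback. The downstream system has a common fallback and a known width $s$ (Section 2.1). An example is a filter that admits at most $s$ actions per round and replaces any other proposal with a uniformly random admitted action.

1. Against any $N$ policies, the weighted regret of our first algorithm is at most $\sqrt{8sn\log N}$ (Theorem 1). The realized regret of our second is at most $6(s\log N)^{1/3}n^{2/3}$ (Theorem 2).
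2. Both rates are optimal in the worst case up to logarithmic factors (Theorem 3). With enough actions, the $n^{2/3}$ lower bound holds even for known rewards and i.i.d. compliant sets of size two.
3. For fixed $s\ge2$, we find the minimax exponent of $n$ for every class of two or more deterministic policies (Theorem 4). The table gives the rates up to logarithms.

| Policy class | Weighted | Realized |
|---|---|---|
| Finite sequential graph dimension, boundedly many actions per context | $\sqrt n$ | $\sqrt n$ |
| Finite sequential graph dimension, unboundedly many actions per context | $\sqrt n$ | $n^{2/3}$ |
| Finite Littlestone dimension, infinite sequential graph dimension | $\sqrt n$ | $n$ |
| Infinite Littlestone dimension | $n$ | $n$ |

Classes in the second row have linear regret in an ordinary bandit, where a single rewarding action can hide among arbitrarily many. Behind a filter, they become learnable. The second and third rows also show that the objective of [16] is strictly easier than the realized reward.

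Section 2 defines the problem, Section 3 presents the algorithms, and Section 4 states their guarantees and the lower bounds. Section 5 gives examples, including the logistic model of [16]. Section 6 lists open problems. The proofs are in the appendices.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The point mass at $a$ is $\delta_a$, and logarithms are natural. The action set $\mathcal A$ may be infinite, but all distributions over it are discrete. For a function $u$ and a distribution $\pi$, we let $u(\pi)=\sum_a\pi(a)u(a)$.

The agent may propose any action in $\mathcal A$, or the null proposal $\bot$, which is always overwritten. Round $t\in[n]$ has three steps.

1. Based on the past, the environment chooses a context $X_t$, a reward function $f_t:\mathcal A\to[0,1]$, and a distribution $\kappa_t(\cdot\mid a)$ over $\mathcal A$ for each proposal $a$. Only $X_t$ is revealed.
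2. The agent proposes $A_t\in\mathcal A\cup\{\bot\}$.
3. The action $\tilde A_t\sim\kappa_t(\cdot\mid A_t)$ is taken. The agent observes $\tilde A_t$ and a reward $Y_t\in[0,1]$, whose mean given everything before it is $f_t(\tilde A_t)$.

We use $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything up to and including step 1 of round $t$.

### 2.1 Downstream Systems

The *compliance probability* of action $a$ is $g_t(a)=\kappa_t(a\mid a)$, with $g_t(\bot)=0$. The *fallback* is $\nu_t=\kappa_t(\cdot\mid\bot)$. We use two properties.

**Width.** The system has *width* $s\ge1$ if $g_t(a)\le s\nu_t(a)$ for all $a$ and $t$.

**Common fallback.** The system has a *common fallback* if there are $\alpha_t(a)\in[0,1]$, with $\alpha_t(\bot)=0$, such that
$$\kappa_t(\cdot\mid a)=\alpha_t(a)\delta_a+(1-\alpha_t(a))\nu_t .$$
In words, the replacement does not depend on what was rejected. Note that $\alpha_t(a)\le g_t(a)$.

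The main example is an *$s$-filter*. It has a hidden nonempty set $S_t$ of at most $s$ actions. It keeps proposals in $S_t$ and replaces all others with a uniform draw from $S_t$. An $s$-filter has both properties. If $\mathcal A$ is finite, a uniformly random proposal also yields a uniform draw from $S_t$, so $\bot$ adds no power in this case.

### 2.2 Two Notions of Regret

The *weighted value* and the *realized value* of proposal $a$ are
$$u_t(a)=g_t(a)f_t(a),\qquad v_t(a)=\sum_b\kappa_t(b\mid a)f_t(b),$$
with $u_t(\bot)=0$. Under a common fallback,
$$v_t(a)=v_t(\bot)+\alpha_t(a)\big(f_t(a)-v_t(\bot)\big)\quad\text{for } a\in\mathcal A.\tag{1}$$

A *policy* $\pi$ maps the context and the observed history to a distribution $\pi_t$ over $\mathcal A\cup\{\bot\}$. The weighted and realized regrets against $\pi$ are
$$R_{\rm w}(n;\pi)=\mathbb E\Big[\sum_{t=1}^nu_t(\pi_t)-u_t(A_t)\Big],\qquad R_{\rm r}(n;\pi)=\mathbb E\Big[\sum_{t=1}^nv_t(\pi_t)-v_t(A_t)\Big].$$
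The regret in [16] is $R_{\rm w}$ against the policy that maximizes $u_t$.

Our bounds for finite classes also apply when the width exceeds $s$. They then include the *uncovered mass*
$$e_t(\pi_t)=\sum_{a\in\mathcal A}\big(\pi_t(a)g_t(a)-s\nu_t(a)\big)_+ .$$
It is zero if the system has width $s$. It is also zero for any system if $\pi_t\le s\nu_t$ on $\mathcal A$.

## 3 ALGORITHMS

Both algorithms take $N\ge2$ policies, and we denote the advice of policy $i$ by $\pi_{t,i}$. They keep positive weights $w_{t,i}$ that sum to one and are initially uniform. With a small probability $\rho$ they *probe*, which means that they propose $\bot$ to see a fallback action.

Let $p_t=\sum_iw_{t,i}\pi_{t,i}$. For a parameter $\gamma>0$ and $a\in\mathcal A$, define
$$\phi_{t,i}(a)=\frac{\gamma\pi_{t,i}(a)}{p_t(a)+\gamma\pi_{t,i}(a)},$$
where $0/0=0$ throughout. This ratio is near one when policy $i$ wants an action that the agent almost never proposes. It satisfies
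$$p_t(a)\phi_{t,i}(a)=\gamma(1-\phi_{t,i}(a))\pi_{t,i}(a),\qquad\sum_iw_{t,i}\phi_{t,i}(a)\le\gamma.\tag{2}$$

A fraction $1-\phi_{t,i}(a)$ of the advice is evaluated through the agent's own proposals. The rest is credited optimistically whenever a probe returns $a$. The inequality in (2) holds for every action. Therefore, the average credit is small under every fallback, and the agent never needs to know $\nu_t$.

### 3.1 Weighted Reward

**Algorithm 1** `ProbeBayes`, with $\rho=s\gamma/(1+s\gamma)$. In round $t$:

1. With probability $\rho$, probe. Otherwise propose $A_t\sim p_t$.
2. Let $Z_t=Y_t$ if the round is a probe or $\tilde A_t=A_t$. Otherwise let $Z_t=0$.
3. Set $w_{t+1,i}\propto w_{t,i}\big(1+\gamma Z_t\,\pi_{t,i}(\tilde A_t)/p_t(\tilde A_t)\big)$.

The update is that of Soft-Bayes [19], applied to the taken action with a step size that grows with the reward. Imitating logged actions in proportion to their rewards is a known way to avoid propensities in offline learning [18]. The ratio $\phi$, which resembles implicit exploration [14], appears only in the analysis of this algorithm.

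### 3.2 Realized Reward

For the realized reward, a policy must also be credited with the fallback reward when it is rejected. We arrange this by moving its rarely proposed mass to $\bot$. Let
$$\pi'_{t,i}(a)=(1-\phi_{t,i}(a))\pi_{t,i}(a)\ \text{ for }a\in\mathcal A,\qquad\pi'_{t,i}(\bot)=1-\sum_{a\in\mathcal A}\pi'_{t,i}(a),$$
and let $q_t=\sum_iw_{t,i}\pi'_{t,i}$.

**Algorithm 2** `DeferExp4`, with $\rho=s\gamma$ and $\eta=s\gamma^2/2$. In round $t$:

1. With probability $\rho$, probe and set $\hat\ell_{t,i}=-\phi_{t,i}(\tilde A_t)/\gamma$.
2. Otherwise propose $A_t\sim q_t$ and set $\hat\ell_{t,i}=\dfrac{\pi'_{t,i}(A_t)(1-Y_t)}{(1-\rho)q_t(A_t)}$.
3. Set $w_{t+1,i}\propto w_{t,i}\exp(-\eta\hat\ell_{t,i})$.

Step 2 is `Exp4` on the modified advice. Discarding actions of low probability is an old device [1]. Here their mass goes to the downstream system, and step 1 compensates the policies that lose by this. In both algorithms, a draw of $\bot$ from $p_t$ or $q_t$ does not count as a probe.

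## 4 ANALYSIS

### 4.1 Finite Policy Classes

**Theorem 1.** *Fix $s\ge1$ and run `ProbeBayes` with $\gamma=\sqrt{\log N/(2sn)}$. For any downstream system and any of the $N$ policies $\pi$,*
$$R_{\rm w}(n;\pi)\le\sqrt{8sn\log N}+\mathbb E\sum_{t=1}^ne_t(\pi_t).$$

**Theorem 2.** *Fix $s\ge1$ and let $\gamma=(\log N/(s^2n))^{1/3}$. Run `DeferExp4` if $s\gamma\le1/2$, and act arbitrarily otherwise. For any downstream system with a common fallback and any of the $N$ policies $\pi$,*
$$R_{\rm r}(n;\pi)\le6(s\log N)^{1/3}n^{2/3}+\mathbb E\sum_{t=1}^ne_t(\pi_t).$$

The proofs are in Appendices A and B. The next theorem shows that no algorithm closes the gap between the two rates. Let $\Pi_{M,K}$ be the class of all maps from contexts $[M]$ to actions $[K]$, so that $\log N=M\log K$.

**Theorem 3.** *There is a universal $c>0$ such that the following holds for all integers $2\le s\le K$, $M\ge1$, and $n\ge sM$. For every agent and each bound below, there are an $s$-filter environment and a policy $\pi\in\Pi_{M,K}$ that satisfy it:*
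$$R_{\rm w}(n;\pi)\ge c\sqrt{sMn},\qquad R_{\rm r}(n;\pi)\ge c\min\big\{\sqrt{KMn},\ (sM)^{1/3}n^{2/3}\big\}.$$
*If $M=1$ and $K\ge3s$, the second bound holds with fixed, known, noiseless rewards and i.i.d. sets $S_t$.*

The proof is in Appendix C. By (1), a proposal is valuable if it is accepted in the rounds where the fallback is poor. However, the agent never sees an acceptance and the fallback in the same round. We build environments that share all compliance probabilities and the average fallback, and differ only in this correlation. Probes are then useless, and the correlation shows only as a small shift in the replacements of rejected proposals.

### 4.2 All Deterministic Policy Classes

Let $\Pi$ be any class of maps from contexts to $\mathcal A$, and let
$$K(\Pi)=\sup_x|\{\pi(x):\pi\in\Pi\}|.$$
Consider complete binary trees whose edges carry constraints on $\pi$. A tree is *shattered* if the constraints on each root-to-leaf path are met by some $\pi\in\Pi$.

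- In a *Littlestone tree*, the two edges below a node are $\pi(x)=a$ and $\pi(x)=a'$, for some $x$ and $a\ne a'$.
- In a *graph tree*, they are $\pi(x)=a$ and $\pi(x)\ne a$, for some $x$ and $a$.

The suprema of the depths of shattered trees are the *Littlestone dimension* $D_{\rm L}$ [6, 17] and the *sequential graph dimension* $D_{\rm G}$ [11], respectively. We always have $D_{\rm L}\le D_{\rm G}$. The empty class has dimension $-1$.

Let $R^*_{\rm w}(n)$ and $R^*_{\rm r}(n)$ be the minimax regrets. The worst case is over $\pi\in\Pi$ and all environments with a common fallback and width $s$.

**Theorem 4.** *Fix $s\ge2$ and a class $\Pi$ with at least two policies. With constants that depend on $s$ and $\Pi$,*
$$R^*_{\rm w}(n)=\begin{cases}\tilde\Theta(\sqrt n)&D_{\rm L}<\infty,\\ \Theta(n)&D_{\rm L}=\infty,\end{cases}\qquad R^*_{\rm r}(n)=\begin{cases}\tilde\Theta(\sqrt n)&D_{\rm G}<\infty,\ K(\Pi)<\infty,\\ \tilde\Theta(n^{2/3})&D_{\rm G}<\infty,\ K(\Pi)=\infty,\\ \Theta(n)&D_{\rm G}=\infty.\end{cases}$$
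*The lower bounds hold already for $2$-filters. For $n\ge2$, the upper bounds are*
$$R^*_{\rm w}(n)\le6\sqrt{sD_{\rm L}n\log(n+1)},\tag{3}$$
$$R^*_{\rm r}(n)\le7\big(sD_{\rm G}\log(n+1)\big)^{1/3}n^{2/3},\tag{4}$$
$$R^*_{\rm r}(n)\le\sqrt{8(K(\Pi)+1)D_{\rm G}n\log(n+1)}+2\sqrt{sD_{\rm G}n}.\tag{5}$$

The proof is in Appendix D. It adapts the experts of Ben-David et al. [4] and Hanneke et al. [11], which are indexed by the rounds in which they update. Their experts see a label in every round, whereas ours learn only from probes. The exponents $1/2$, $2/3$, and $1$ also classify nontrivial finite partial monitoring games [3]. The cause is different here, since the agent observes its own reward and the exponent $2/3$ arises only with unboundedly many actions.

The class $\Pi_{M,K}$ has $D_{\rm L}=D_{\rm G}=M$. To see this, note that it shatters a tree that queries each context once. Conversely, the path of equality constraints in a shattered graph tree cannot repeat a context. Hence, on these classes, (3)–(5) match Theorem 3 in all of $s$, $M$, $K$, and $n$, up to a factor $O(\sqrt{\log n})$.

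### 4.3 Necessity of the Assumptions

**Proposition 5.** *For every $n$, there is a class of $2n$ constant policies such that the following holds for every agent.*

*(a) Some system with a common fallback and two compliant actions, but no width bound, forces both regrets to be at least $n/2$.*

*(b) Some system of width $2$ without a common fallback forces realized regret at least $n/8$.*

The proof is in Appendix E.

## 5 EXAMPLES

### 5.1 Separating Classes

Constant policies over an infinite catalog have $D_{\rm L}=D_{\rm G}=1$ and $K(\Pi)=\infty$. Their weighted regret is $\tilde\Theta(\sqrt n)$ and their realized regret is $\tilde\Theta(n^{2/3})$.

Hanneke et al. [11] showed that $D_{\rm L}=1$ and $D_{\rm G}=\infty$ can hold together. For instance, take distinct actions $a^\circ$ and $(a_\theta)_{\theta\in\mathbb Q}$. Let $\pi_\theta(x)=a^\circ$ for $x\le\theta$, and $\pi_\theta(x)=a_\theta$ otherwise. Any constraint $\pi(x)=a_\theta$ leaves at most one policy, so $D_{\rm L}=1$. The constraints on $a^\circ$ define thresholds, so $D_{\rm G}=\infty$. For this class, the weighted regret is $\tilde\Theta(\sqrt n)$ and the realized regret is linear.

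### 5.2 Many Compliant Actions

Theorems 1 and 2 remain useful when most actions comply. Suppose that the fallback is uniform on $S_t$, and that a policy spreads its proposals uniformly over at least $|S_t|/s$ actions. Then its uncovered mass is zero, however large $S_t$ is. More generally, Theorem 1 gives weighted regret $O(\sqrt{sn\log N})$ against every policy in the class whose density relative to $\nu_t$ is at most $s$. This is the rate of smoothed regret [15], but the reference distribution is now hidden and adversarial.

### 5.3 Linear Rewards and Logistic Compliance

We return to the model of [16], with rewards in $[0,1]$. The context is a finite nonempty set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. On this set, $f_t(a)=a^\top\theta_*$ and $g_t(a)=\mu(a^\top\psi_*)$, where $\mu$ is the sigmoid and $\|\theta_*\|_2,\|\psi_*\|_2\le B$. Let $G_t=\sum_{a\in\mathcal A_t}g_t(a)$, and assume that
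$$\nu_t(a)\ge g_t(a)/(1+G_t)\quad\text{for all }a\in\mathcal A_t.\tag{6}$$
This holds if actions comply independently and the replacement is a uniformly random compliant action whenever one exists. Indeed, given that $a$ complies, the expected number of compliant actions is at most $1+G_t$, and Jensen's inequality gives (6).

**Corollary 6.** *Assume (6) and fix $s\ge2$. Let $U_t$ be the average of the $\lceil(1+G_t)/s\rceil$ largest values of $g_t(a)f_t(a)$ over $\mathcal A_t$. Then `ProbeBayes` with a suitable finite class satisfies*
$$\mathbb E\Big[\sum_{t=1}^nU_t-u_t(A_t)\Big]\le8\sqrt{sdn\log(1+4Bn)}+2.$$

The proof is in Appendix F. If $G_t\le s-1$ in every round, the left side is exactly the regret of [16]. Their bound scales with the inverse square of the smallest slope of the sigmoid, which is exponential in $\|\psi_*\|_2$. Ours depends on this norm only through a logarithm. On the other hand, their result does not need (6) or a bound on $G_t$, allows sub-Gaussian noise, and uses an efficient algorithm.

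## 6 CONCLUSIONS

For downstream systems with a common fallback and bounded width, we found the minimax regret exponent of every deterministic policy class. No model of rewards or compliance is needed, and the number of actions can be replaced by the width. Counting the rewards of replacements can raise the regret from $\sqrt n$ to $n^{2/3}$, and can even make it linear.

Three questions remain. First, our algorithms enumerate policies and we have not evaluated them empirically. It is open whether oracle-efficient algorithms attain the same rates. Second, the agent is given $s$, and the cost of adapting to it is unknown. Third, Proposition 5(b) rules out arbitrary dependence of the replacement on the proposal. Structured dependence, such as replacement by a similar action, may still permit sublinear realized regret.

## A PROOF OF THEOREM 1

We prove Theorems 1 and 2 for a slightly more general comparator, which Appendix D needs. Let $I\in[N]$ be a random index such that $\pi_t=\pi_{t,I}$ is determined by the end of step 1 of round $t$, for every $t$. A fixed index is a special case. Write $\phi_t=\phi_{t,I}$, which is then determined at the same time.

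The normalizer in step 3 of `ProbeBayes` is at most $1+\gamma Z_t$. Since $w_{1,i}=1/N$ and $w_{n+1,i}\le1$, every $i$ satisfies
$$\sum_{t=1}^n\log\Big(1+\gamma Z_t\frac{\pi_{t,i}(\tilde A_t)}{p_t(\tilde A_t)}\Big)\le\log N+\gamma\sum_{t=1}^nZ_t$$
on every sample path. For $z\in[0,1]$ and $y\ge0$, we have $\log(1+zy)\ge zy/(1+zy)\ge zy/(1+y)$. Taking $i=I$ gives
$$\sum_{t=1}^nZ_t\phi_t(\tilde A_t)\le\log N+\gamma\sum_{t=1}^nZ_t.\tag{7}$$

Because $\rho=(1-\rho)s\gamma$, every $a\in\mathcal A$ satisfies
$$\mathbb E_t\big[Z_t\mathbb 1\{\tilde A_t=a\}\big]=(1-\rho)f_t(a)\big(p_t(a)g_t(a)+s\gamma\nu_t(a)\big).$$
We multiply by $\phi_t(a)$, apply the identity in (2), and sum over $a$ to get
$$\begin{aligned}\mathbb E_t[Z_t\phi_t(\tilde A_t)]&=(1-\rho)\gamma\sum_{a\in\mathcal A}f_t(a)\Big[(1-\phi_t(a))\,\pi_t(a)g_t(a)+\phi_t(a)\,s\nu_t(a)\Big]\\&\ge(1-\rho)\gamma\sum_{a\in\mathcal A}f_t(a)\min\{\pi_t(a)g_t(a),s\nu_t(a)\}\\&\ge\gamma\big(u_t(\pi_t)-e_t(\pi_t)-\rho\big).\end{aligned}$$
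The last step holds because the sum on the second line lies between $u_t(\pi_t)-e_t(\pi_t)$ and $1$.

We also have $\mathbb E_t[Z_t]\le\mathbb E_t[u_t(A_t)]+\rho$. Taking expectations in (7) and dividing by $\gamma$ yields
$$R_{\rm w}(n;\pi)\le\frac{\log N}\gamma+2\rho n+\mathbb E\sum_{t=1}^ne_t(\pi_t).$$
The theorem follows from $\rho\le s\gamma$ and the choice of $\gamma$. □

## B PROOF OF THEOREM 2

The first term of the bound equals $6s\gamma n$, so the claim is trivial when $s\gamma>1/2$. Assume that $\rho=s\gamma\le1/2$, and let $I$, $\pi_t$, and $\phi_t$ be as in Appendix A. Since $\eta\hat\ell_{t,i}\ge-\eta/\gamma\ge-1$, Lemma 7 in Appendix G gives
$$\sum_{t=1}^n\Big(\sum_iw_{t,i}\hat\ell_{t,i}-\hat\ell_{t,I}\Big)\le\frac{\log N}\eta+\eta\sum_{t=1}^n\sum_iw_{t,i}\hat\ell_{t,i}^2\tag{8}$$
on every sample path.

**First moments.** The weights are positive, so $q_t(a)>0$ whenever $\pi'_{t,i}(a)>0$. Hence
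$$\mathbb E_t[\hat\ell_{t,i}]=1-v_t(\pi'_{t,i})-s\sum_{a\in\mathcal A}\nu_t(a)\phi_{t,i}(a).$$
This also holds for $i=I$, because $\hat\ell_{t,I}$ depends on $I$ only through $\pi_t$. Averaging over $i$ and using (2), we get
$$\mathbb E_t\Big[\sum_iw_{t,i}\hat\ell_{t,i}\Big]\ge1-v_t(q_t)-s\gamma.\tag{9}$$

By (1), $v_t(a)-v_t(\bot)\le g_t(a)$. Therefore,
$$\begin{aligned}v_t(\pi_t)-v_t(\pi'_{t,I})&=\sum_{a\in\mathcal A}\phi_t(a)\pi_t(a)\big(v_t(a)-v_t(\bot)\big)\\&\le\sum_{a\in\mathcal A}\phi_t(a)\pi_t(a)g_t(a)\le s\sum_{a\in\mathcal A}\nu_t(a)\phi_t(a)+e_t(\pi_t).\end{aligned}$$
It follows that
$$\mathbb E_t[\hat\ell_{t,I}]\le1-v_t(\pi_t)+e_t(\pi_t).\tag{10}$$

**Second moment.** By (2), $\pi'_{t,i}(a)\le p_t(a)/\gamma$ for all $a\in\mathcal A$. So rounds without a probe contribute at most
$$\frac1{1-\rho}\sum_{a\in\mathcal A\cup\{\bot\}}\frac{\sum_iw_{t,i}\pi'_{t,i}(a)^2}{q_t(a)}\le2\sum_{a\in\mathcal A\cup\{\bot\}}\max_i\pi'_{t,i}(a)\le\frac2\gamma+2\tag{11}$$
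to $\mathbb E_t[\sum_iw_{t,i}\hat\ell_{t,i}^2]$. Probes contribute at most $\rho\gamma/\gamma^2=s$, by (2) and $\phi_{t,i}^2\le\phi_{t,i}$. Since $2+s\le3s\le3/(2\gamma)$, the total is at most $4/\gamma$.

**Final bound.** We have $\mathbb E_t[v_t(A_t)]\ge v_t(q_t)-\rho$. Combining this with (8)–(10) and the second moment bound gives
$$R_{\rm r}(n;\pi)\le\frac{\log N}\eta+\frac{4\eta n}\gamma+2s\gamma n+\mathbb E\sum_{t=1}^ne_t(\pi_t).$$
Because $\eta=s\gamma^2/2$ and $\log N=s^2\gamma^3n$, each of the first three terms equals $2s\gamma n$. □

## C PROOF OF THEOREM 3

Following Seldin and Lugosi [21], we split time into $M$ independent blocks. Each block has length $T=\lfloor n/M\rfloor\ge\max\{s,n/(2M)\}$, and its context is its index. Leftover rounds have zero rewards. The history of earlier blocks acts as internal randomness of the agent, and $\Pi_{M,K}$ can use a different action in each block. So it suffices to bound the regret of one block on average over a random environment, multiply by $M$, and then fix an environment that is at least as bad as the average.

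A proposal that never complies is equivalent to $\bot$. The proof therefore allows any number of such additional actions.

### C.1 Weighted Regret

Let $S_t=[s]$. An ordinary $s$-armed bandit algorithm can simulate the filter. Theorem 5.1 of Auer et al. [2] gives a distribution over reward tables for which every such algorithm has expected regret at least $\frac1{20}\min\{\sqrt{sT},T\}=\frac1{20}\sqrt{sT}$ against the best arm.

The best arm always complies, and $u_t\le v_t$. Hence both regrets over all blocks are at least $\frac1{20}\sqrt{sMn/2}$. This proves the first bound. It also proves the second when $K<3s$.

### C.2 Realized Regret

Now let $K\ge3s$ and $h=\lfloor s/2\rfloor$. Let $m$ be the largest even integer that is at most $m_0=\min\{K/(3h),\,2(T/h)^{1/3}\}$. Since $m_0\ge2$, we have $m\ge2$ and $m\ge m_0/2$. Set
$$\Delta=m\sqrt{\frac{hm}{32T}}.$$
Then $\Delta\le1/2$, because $hm^3\le8T$.

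**Environments.** We use $3hm\le K$ actions. For $k\in[h]$, $j\in[m]$, and $z\in\{0,1\}$, the *candidate* $(k,j)$ has reward $1$ and the *background action* $(k,j,z)$ has reward $z$. Candidates $(k,2i-1)$ and $(k,2i)$ are *partners*.

In each round, we independently draw a fair bit $\xi$ and indices $J_k,J'_k\in[m]$ for $k\in[h]$. The compliant set is
$$S=\{(k,J_k):k\in[h]\}\cup\{(k,J'_k,\xi):k\in[h]\},$$
and it has $2h\le s$ elements.

Under the reference law $P_0$, all these variables are independent and uniform. For a candidate $a_*=(k_*,j_*)$ with partner $(k_*,j_\circ)$, the law $P_{a_*}$ differs only in that
$$P_{a_*}(J_{k_*}=j_*\mid\xi)=\frac{1+\Delta(1-2\xi)}m,\qquad P_{a_*}(J_{k_*}=j_\circ\mid\xi)=\frac{1-\Delta(1-2\xi)}m.$$
Under all of these laws, each candidate lies in $S$ with probability $1/m$, and each background action with probability $1/(2m)$.

**Gaps.** Given $S$, the mean reward of the fallback is $(1+\xi)/2$. By (1), the expected realized value of proposal $a\in\mathcal A$ is
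$$\frac34+\mathbb E\Big[\mathbb 1\{a\in S\}\Big(f(a)-\frac{1+\xi}2\Big)\Big].$$
This is at most $3/4$ for background actions, and $\bot$ has value $3/4$. For a candidate, it equals $\frac34+\frac12P(a\in S,\xi=0)$. Under $P_{a_*}$, the action $a_*$ thus has value $\frac34+\frac{1+\Delta}{4m}$. Every other proposal is worse by at least $\Delta/(4m)$.

**Information.** Rewards are a known function of the taken action, so only the taken action is informative. Proposal $a$ is kept with probability $P(a\in S)$, which is the same under all laws. It is replaced by $b\ne a$ with probability
$$\frac{P(b\in S)-P(a\in S,\,b\in S)}{2h}.\tag{12}$$
This differs between $P_0$ and $P_{a_*}$ only if one of $a$ and $b$ is a background action and the other is $a_*$ or its partner. In that case, the joint probability changes by $\Delta/(2m^2)$, so (12) changes by $\Delta/(4hm^2)$.

For such a pair, $P_{a_*}(a\in S\mid b\in S)\le(1+\Delta)/m\le3/4$. So (12) is at least $1/(16hm)$ under $P_{a_*}$. We now use $\mathrm{KL}(P\,\|\,Q)\le\sum_b(P(b)-Q(b))^2/Q(b)$. Each changed outcome contributes at most $\Delta^2/(hm^3)$. Hence the divergence between the one-round outcome laws under $P_0$ and $P_{a_*}$ is at most

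- $2\Delta^2/m^2$ if the proposal is $a_*$ or its partner, since $2hm$ outcomes change;
- $2\Delta^2/(hm^3)$ if the proposal is a background action, since two outcomes change;
- zero for any other proposal.

For any fixed proposal, these bounds sum to at most $4\Delta^2/m^2$ over the $hm$ choices of $a_*$. Let $\mathbb P_0$ and $\mathbb P_{a_*}$ be the laws of the observed history over $T$ rounds. By the chain rule,
$$\frac1{hm}\sum_{a_*}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a_*})\le\frac{4T\Delta^2}{hm^3}=\frac18.$$

**Final bound.** Let $T_a$ be the number of rounds in which $a$ is proposed. By Pinsker's and Jensen's inequalities,
$$\frac1{hm}\sum_{a_*}\frac{\mathbb E_{a_*}[T_{a_*}]}T\le\frac1{hm}\sum_{a_*}\frac{\mathbb E_0[T_{a_*}]}T+\sqrt{\frac1{16}}\le\frac1{hm}+\frac14\le\frac34.$$
Each proposal is independent of the current compliant set. So for a uniformly random $a_*$, the regret of the block is at least
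$$\frac T4\cdot\frac\Delta{4m}\ge\frac{\sqrt{hmT}}{91}\ge\frac1{91}\min\big\{\sqrt{KT/6},\ h^{1/3}T^{2/3}\big\}.$$
We multiply by $M$, and use $h\ge s/3$ and $T\ge n/(2M)$. □

## D PROOF OF THEOREM 4

### D.1 Upper Bounds

Let $\dim$ denote the Littlestone dimension when we bound $R_{\rm w}$, and the sequential graph dimension when we bound $R_{\rm r}$. Let $D=\dim(\Pi)$ be finite. Note that $D\ge1$, and set $\Lambda=D\log(n+1)\ge D$. For $V\subseteq\Pi$, let $V_{x,a}=\{\pi\in V:\pi(x)=a\}$.

**Experts.** We create an expert for each $E\subseteq[n]$ with $|E|\le D$, and add duplicates until there are $N=(n+1)^D$ of them. Expert $E$ keeps a set $V$, initially $\Pi$.

In round $t$, if $V$ is nonempty and some $a$ has $\dim(V_{X_t,a})=\dim(V)$, the expert advises $a$. This action is unique by Lemma 8. Otherwise it advises $\bot$. If $t\in E$ and the round is a probe, it then updates
$$V\leftarrow\begin{cases}V\setminus V_{X_t,\tilde A_t}&\text{if it advised }\tilde A_t,\\ V_{X_t,\tilde A_t}&\text{otherwise.}\end{cases}$$
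These experts use only the observed history, so they are policies in the sense of Section 2.2.

**One expert tracks the comparator.** Fix $\pi\in\Pi$ and let $a_t=\pi(X_t)$. We build a random set $I\subseteq[n]$ round by round. Let $b_t$ be the advice in round $t$ of an expert that has updated in the rounds $I\cap[t-1]$. We add $t$ to $I$ if the round is a probe, $b_t\ne a_t$, and

- $\tilde A_t=a_t$, in the weighted case;
- $\tilde A_t\in\{a_t,b_t\}$, in the realized case.

Every such update keeps $\pi$ in $V$. It also lowers $\dim(V)$. When $\tilde A_t=a_t$, this is because $a_t$ was not advised. When $\tilde A_t=b_t$, it follows from Lemma 8(b). Hence $|I|\le D$, and $I$ indexes one of our experts. Its advice $b_t$ is determined by the end of step 1 of round $t$, so Appendices A and B apply to it. Its uncovered mass is zero because the width is $s$.

In the weighted case,
$$u_t(a_t)-u_t(b_t)\le\mathbb 1\{a_t\ne b_t\}\,g_t(a_t)\le\frac s\rho\,\mathbb P_t(t\in I).$$
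In the realized case, (1) gives
$$v_t(a_t)-v_t(b_t)\le\mathbb 1\{a_t\ne b_t\}\big(g_t(a_t)+g_t(b_t)\big)\le\frac s\rho\,\mathbb P_t(t\in I).$$
Both displays use $g_t\le s\nu_t$. Summing over $t$, the regret against $\pi$ exceeds the regret against expert $I$ by at most $sD/\rho$.

**Proof of (3).** We may assume that $s\Lambda\le n$, since otherwise the bound is trivial. Run `ProbeBayes` on the experts. Then $sD/\rho=D/\gamma+sD\le(\sqrt2+1)\sqrt{s\Lambda n}$. Adding $\sqrt{8s\Lambda n}$ from Theorem 1 gives (3).

**Proof of (4).** We may assume that $s\gamma\le1/2$. Run `DeferExp4` on the experts. Then $sD/\rho\le\Lambda/\gamma=s^2\gamma^2n\le s\gamma n$. Adding $6s\gamma n$ from Theorem 2 gives (4).

**Proof of (5).** Let $K=K(\Pi)$ be finite and $\rho=\sqrt{sD/n}$. We may assume that $\rho\le1/2$. Run Algorithm 2 with this $\rho$, with $\eta=\sqrt{\Lambda/(2(K+1)n)}$, and with $\phi$ replaced by zero. Then $\pi'_{t,i}=\pi_{t,i}$, $\hat\ell_{t,i}\ge0$, and $\mathbb E_t[\hat\ell_{t,i}]=1-v_t(\pi_{t,i})$.

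The experts advise at most $K+1$ distinct proposals in any round. So the first inequality in (11) bounds the second moment by $2(K+1)$. By (8), the regret against $\pi$ is at most
$$\frac\Lambda\eta+2(K+1)\eta n+\rho n+\frac{sD}\rho,$$
which equals the right side of (5).

### D.2 Lower Bounds

**Sublinear rates.** Two policies in $\Pi$ disagree at some context. We repeat this context and apply Theorem 3 with $M=1$ and $s=K=2$, so both regrets are $\Omega(\sqrt n)$.

If $K(\Pi)=\infty$, there is a context at which $\Pi$ uses at least $n$ actions. We repeat it and apply Theorem 3 with $M=1$, $s=2$, and $K=n$. This gives $R^*_{\rm r}(n)=\Omega(n^{2/3})$.

**Linear rates.** Take a shattered tree of depth $n$ and follow a uniformly random path. The context in round $t$ is that of the current node.

Suppose that $D_{\rm L}=\infty$ and the node has actions $a$ and $a'$. Let $S_t=\{a,a'\}$. The action on the chosen edge has reward $1$ and the other has reward $0$. The taken action is independent of the current edge, so the agent's realized value is $1/2$ in expectation, and its weighted value is no larger. A policy consistent with the path has value $1$ in both senses. So both regrets are at least $n/2$ for some path.

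Suppose that $D_{\rm G}=\infty$ and the node is $(x,a)$. Let $S_t=\{a,a'\}$ for any fixed $a'\ne a$. The rewards of $(a,a')$ are $(1,0)$ on the edge $\pi(x)=a$, and $(0,1)$ on the other edge. The agent again earns $1/2$ in expectation. A consistent policy earns $1$ on the first edge. On the second edge, it either proposes $a'$ or is overwritten, and so earns at least $1/2$. The realized regret is therefore at least $n/4$ for some path. □

## E PROOF OF PROPOSITION 5

The policies are the constant actions $1,\dots,2n$. Action $0$ has reward $0$ and all other actions have reward $1$. Draw $j_*$ uniformly from $[2n]$. In both systems below, the observations do not depend on $j_*$ until it is proposed. So with probability at least $1/2$, it is never proposed.

(a) The actions $0$ and $j_*$ are kept, and every other proposal is replaced by $0$. Then $j_*$ has value $1$ and every other proposal has value $0$, in both senses. Both regrets are at least $n/2$ for some $j_*$.

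(b) Add two actions $b$ and $b'$. Let $B_t$ be drawn uniformly from them in each round, and let $S_t=\{0,B_t\}$. The system acts as a $2$-filter, except that it always replaces $j_*$ with $B_t$. Its width is $2$. The realized value of $j_*$ is $1$, and the expected realized value of any other proposal is at most $3/4$. The regret is at least $n/8$ for some $j_*$. □

## F PROOF OF COROLLARY 6

Let $\varepsilon=1/(2n)$. The ball of radius $B$ has an $\varepsilon$-net with at most $(1+4Bn)^d$ points. For each pair $(\theta,\psi)$ of net points, let $G_t(\psi)=\sum_{a\in\mathcal A_t}\mu(a^\top\psi)$. Define a policy that is uniform on the
$$k_t=\lceil(1+G_t(\psi))/(2s)\rceil$$
actions with the highest scores $\mu(a^\top\psi)\,a^\top\theta$. Since $s\ge2$, both $k_t$ and $\lceil(1+G_t)/s\rceil$ are at most $|\mathcal A_t|$. The class has $\log N\le2d\log(1+4Bn)$.

Consider a pair within $\varepsilon$ of $\theta_*$ and $\psi_*$, and let $\pi$ be its policy. The function $\log\mu$ is $1$-Lipschitz, so $G_t/2\le G_t(\psi)\le2G_t$. This has two consequences.

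First, $k_t\le\lceil(1+G_t)/s\rceil$. Each score is within $\varepsilon+\varepsilon/4\le1/n$ of $u_t(a)$, and the average of the $k$ highest scores is non-increasing in $k$. Thus $u_t(\pi_t)\ge U_t-2/n$.

Second, $\pi_t(a)\le1/k_t\le4s/(1+G_t)$. By (6), $\pi_t(a)g_t(a)\le4s\nu_t(a)$.

We apply Theorem 1 with $4s$ in place of $s$. The uncovered mass of $\pi$ is then zero, and the bound follows. □

## G TECHNICAL LEMMAS

Both lemmas are standard. The second is the argument behind Littlestone's standard optimal algorithm [6, 17].

**Lemma 7.** *Let $w_{1,i}=1/N$ and $w_{t+1,i}\propto w_{t,i}e^{-\eta\ell_{t,i}}$, where $\eta>0$ and $\eta\ell_{t,i}\ge-1$. Then every $j\in[N]$ satisfies*
$$\sum_{t=1}^n\Big(\sum_iw_{t,i}\ell_{t,i}-\ell_{t,j}\Big)\le\frac{\log N}\eta+\eta\sum_{t=1}^n\sum_iw_{t,i}\ell_{t,i}^2.$$

*Proof.* Let $C_t=\sum_iw_{t,i}e^{-\eta\ell_{t,i}}$. From $w_{n+1,j}\le1$, we get $-\log N-\eta\sum_t\ell_{t,j}\le\sum_t\log C_t$. Since $e^{-x}\le1-x+x^2$ for $x\ge-1$,
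$$\log C_t\le C_t-1\le-\eta\sum_iw_{t,i}\ell_{t,i}+\eta^2\sum_iw_{t,i}\ell_{t,i}^2.$$
Combine the two inequalities and divide by $\eta$. □

**Lemma 8.** *Let $\dim$ be either dimension, $V$ be a nonempty class with $\dim(V)<\infty$, and $x$ be a context.*

*(a) At most one action $a$ has $\dim(V_{x,a})=\dim(V)$.*

*(b) For the sequential graph dimension, such an action has $\dim(V\setminus V_{x,a})<\dim(V)$.*

*Proof.* If (b) failed, we could join trees shattered by $V_{x,a}$ and $V\setminus V_{x,a}$ under a new root. This would give a shattered tree of depth $\dim(V)+1$. The same argument with $V_{x,a}$ and $V_{x,a'}$ proves (a) for the Littlestone dimension. For the sequential graph dimension, (a) follows from (b), because $V_{x,a'}\subseteq V\setminus V_{x,a}$ for $a'\ne a$. □

## REFERENCES

[1] Chamy Allenberg, Peter Auer, László Györfi, and György Ottucsák. 2006. Hannan Consistency in On-Line Learning in Case of Unbounded Losses under Partial Monitoring. In *Algorithmic Learning Theory*.

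[2] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert Schapire. 2002. The Nonstochastic Multiarmed Bandit Problem. *SIAM Journal on Computing* 32, 1, 48–77.

[3] Gábor Bartók, Dean Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. 2014. Partial Monitoring: Classification, Regret Bounds, and Algorithms. *Mathematics of Operations Research* 39, 4, 967–997.

[4] Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. 2009. Agnostic Online Learning. In *Conference on Learning Theory*.

[5] Zachary Chase, Shinji Ito, and Idan Mehalel. 2025. A Tight Lower Bound for Non-stochastic Multi-armed Bandits with Expert Advice. arXiv:2511.00257.

[6] Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz. 2015. Multiclass Learnability and the ERM Principle. *Journal of Machine Learning Research* 16, 2377–2404.

[7] Nicolás Della Penna. 2026. What Do We Care About in Bandits with Noncompliance? BRACE: Bandits with Recommendations, Abstention, and Certified Effects. arXiv:2603.09532.

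[8] Nicolás Della Penna, Mark Reid, and David Balduzzi. 2016. Compliance-Aware Bandits. arXiv:1602.02852.

[9] Liad Erez, Alon Cohen, Tomer Koren, Yishay Mansour, and Shay Moran. 2024. The Real Price of Bandit Information in Multiclass Classification. In *Conference on Learning Theory*.

[10] Germano Gabbianelli, Matteo Papini, and Gergely Neu. 2022. Online Learning with Off-Policy Feedback. arXiv:2207.08956.

[11] Steve Hanneke, Shay Moran, Vinod Raman, Unique Subedi, and Ambuj Tewari. 2023. Multiclass Online Learning and Uniform Convergence. In *Conference on Learning Theory*.

[12] Nirmit Joshi, Gene Li, Siddharth Bhandari, Shiva Kasiviswanathan, Cong Ma, and Nathan Srebro. 2025. Learning to Answer from Correct Demonstrations. arXiv preprint.

[13] Nathan Kallus. 2018. Instrument-Armed Bandits. In *Algorithmic Learning Theory*.

[14] Tomáš Kocák, Gergely Neu, Michal Valko, and Rémi Munos. 2014. Efficient Learning by Implicit Exploration in Bandit Problems with Side Observations. In *Advances in Neural Information Processing Systems 27*.

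[15] Akshay Krishnamurthy, John Langford, Aleksandrs Slivkins, and Chicheng Zhang. 2019. Contextual Bandits with Continuous Actions: Smoothing, Zooming, and Adapting. In *Conference on Learning Theory*.

[16] Branislav Kveton, Yi Liu, Johan Matteo Kruijssen, and Yisu Nie. 2023. Non-Compliant Bandits. In *Proceedings of the 32nd ACM International Conference on Information and Knowledge Management*.

[17] Nick Littlestone. 1988. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning* 2, 285–318.

[18] Yifei Ma, Yu-Xiang Wang, and Balakrishnan Narayanaswamy. 2019. Imitation-Regularized Offline Learning. arXiv:1901.04723.

[19] Laurent Orseau, Tor Lattimore, and Shane Legg. 2017. Soft-Bayes: Prod for Mixtures of Experts with Log-Loss. In *Algorithmic Learning Theory*.

[20] Alireza F. Pour, Farnam Mansouri, and Shai Ben-David. 2026. Learning with Multiple Correct Answers: Regret Bounds under Different Feedback Models. arXiv:2602.09402.

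[21] Yevgeny Seldin and Gábor Lugosi. 2016. A Lower Bound for Multi-Armed Bandits with Expert Advice. In *European Workshop on Reinforcement Learning*.

[22] Andrew Stirn and Tony Jebara. 2018. Thompson Sampling for Noncompliant Bandits. arXiv:1812.00856.
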